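\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{Existence and Optimal Accuracy of the Bootstrap for Linear Regressions with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a bootstrap can reproduce the joint distribution of least squares estimates under many covariates and heteroskedastic errors. With $n$ observations and $N$ regressors of interest, a bootstrap that is consistent for every pair of estimates exists if and only if $\min\{\tau_n,(\log N)/n\}\to0$, where $\tau_n$ measures how far the controls are from being nested in small clusters. For all designs with $\tau_n$ bounded away from zero and $N\ge n^{1+\varepsilon}$, the minimax error under light tails is of order $\min\{1,\sqrt{(\log N)/n}\}$, and a calibrated wild bootstrap attains it. In these designs, which include dense controls of arbitrarily small fixed leverage, every procedure that treats the regressors one at a time fails already for two regressors, however it is rescaled or studentized.
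\end{abstract}

\section{Introduction}

Applied regressions often contain a number of controls $q$ that is a sizable fraction of the sample size $n$. Squared residuals are then biased for the error variances, and the usual robust standard errors are inconsistent. \cite{CJN}, \cite{KSS} and \cite{Jochmans} give variance estimators that remove this bias, and \cite{Chen} describes which variances can be identified from quadratic statistics.

Less is known about the bootstrap. When $q/n$ vanishes fast enough, the wild bootstrap of \cite{Wu} produces one set of artificial errors that serves for any linear contrast \citep{Mammen}, and under sparsity it supports simultaneous inference on many coefficients \citep{DBZ}. When $q$ is proportional to $n$, the standard schemes fail \citep{BF,EKP}. \cite{LiangMa} recover variance consistency with a diffusion model, provided that its score is learned accurately. Closest to this paper, \cite{Li} multiplies the wild bootstrap errors by an adjustment factor built from the estimator of \cite{Jochmans}, and obtains a test for one coefficient under heteroskedasticity.

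That factor changes with the regressor being tested. This is harmless for a single $t$-ratio, whose limit is known in any case. But the bootstrap is needed most when the limit depends on the correlations between many estimates, as in multiple testing \citep{RW} or in searches over thresholds \citep{Hansen}. One set of draws must then serve all regressors at once. We ask whether such draws can be produced by any method.

We answer this question for every sequence of controls with $\limsup q/n<1$. There are exactly two ways to succeed. If the controls are nearly nested in small clusters, the wild cluster bootstrap works for any number $N$ of regressors; the clusters come from the design, since the errors are independent. If $\log N=o(n)$, a wild bootstrap with variances calibrated to the list of regressors works for any controls. When neither holds, no simulation method is consistent. The calibrated bootstrap also has the smallest possible order of error. The obstacle is not identification: the distribution of any one pair of estimates can be estimated at rate $n^{-1/2}$, but estimates that accurate cannot be the marginals of one joint distribution.

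The main work lies in the lower bound. It shows that an accurate bootstrap must act like a wild bootstrap that gives the same multiplier to any two observations with correlated residuals. A classical antecedent is the conflict between unbiasedness and nonnegativity for quadratic variance estimators \citep{LaMotte}. Here the procedure may be an arbitrary function of the data, and only asymptotic accuracy is required.

\section{Model and Setup}\label{sec:setup}

Let $W$ be a nonrandom $n\times q$ matrix of controls of rank $q$, with $\limsup_n q/n<1$. Let $P$ be the projection on its columns and $M=I-P$. There are $N=N_n\ge2$ regressors of interest, $X=(x_1,\dots,x_N)$, and $v_j=Mx_j$ has entries $v_{ij}$. Indices $i,l$ refer to observations and $j,k$ to regressors. As in \cite{Li}, we work under the null hypothesis. Once the hypothesized effects have been subtracted from the outcome, it reads
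\begin{equation*}
y=\mu+u,\qquad \mu=W\gamma .
\end{equation*}
The OLS coefficient on $x_j$ in the regression of $y$ on $(x_j,W)$ is
\begin{equation*}
\hat\beta_j=\sqrt n\,S_j/|v_j|^2,\qquad S_j=v_j'y/\sqrt n=v_j'u/\sqrt n .
\end{equation*}

A \emph{bootstrap} is any Markov kernel that, given $(y,X,W)$, draws a vector $S^*\in\RR^N$. It need not resample anything, and it need not be linear in the regressors. Its error for a pair of regressors is
\begin{equation*}
D_{jk}=\sup_{c\in\RR^2}\big|P^*(S_j^*\le c_1,S_k^*\le c_2)-\Pr(S_j\le c_1,S_k\le c_2\mid X)\big| .
\end{equation*}
This error is unchanged if the scores are rescaled into coefficients.

Two numbers govern the results. The first is $\delta_n=\min\{1,\sqrt{(\log N)/n}\}$. For the second, let $\cG$ be a partition of the observations into clusters $g$, write $i\not\sim l$ if $i$ and $l$ lie in different clusters, and set
\begin{equation*}
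\tau(\cG)=\frac1n\max_{g\in\cG}|g|+\frac1n\sum_{i\not\sim l}M_{il}^2,\qquad \tau_n=\min_{\cG}\tau(\cG).
\end{equation*}
Thus $\tau_n$ depends only on $W$. It is small when $M$ is nearly block diagonal with blocks of size $o(n)$.\footnote{This is a relative of hyperfiniteness \citep{Schramm} for the graph with edge weights $M_{il}^2$, with pieces of size $o(n)$ in place of bounded pieces.}

\section{Calibrated Wild Bootstrap Procedure}\label{sec:proc}

Let $L=\delta_n^{-1/8}$, and read $0/0$ as $0$.

\textbf{Step 1:} Compute the restricted residuals $\tilde u=My$ and the leave-out variance estimates $\acute\sigma_i^2=y_i\tilde u_i/M_{ii}$.

\textbf{Step 2:} For all $j,k$, including $j=k$, form the weights and scales
\begin{equation*}
c_i^{jk}=v_{ij}v_{ik}1\{|v_{ij}v_{ik}|\le LM_{ii}\},\qquad h_{jk}=1+\Big(\frac1n\sum_{i}(c_i^{jk}/M_{ii})^4\Big)^{1/4}.
\end{equation*}

\textbf{Step 3:} Let $\hat s$ minimize, over $s\in[0,\sqrt L]^n$,
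\begin{equation*}
Q(s)=\max_{j,k}\frac1{nh_{jk}}\Big|\sum_{i}c_i^{jk}(s_i-\acute\sigma_i^2)\Big| .
\end{equation*}

\textbf{Step 4:} Draw independent standard normal weights $\omega_i^*$, and set $u_i^*=\sqrt{\hat s_i}\,\omega_i^*$ and $S_j^*=v_j'u^*/\sqrt n$.

\textbf{Step 5:} Repeat Step 4 to obtain critical values, for instance for $\max_j|S_j|/|v_j|$.

\medskip
\textbf{Comment 1.} The $\acute\sigma_i^2$, due to \cite{KSS} and \cite{Jochmans}, are unbiased but may be negative, so errors cannot be drawn with these variances. Apart from a safeguard, the factor of \cite{Li} solves the one equation $\sum_iv_{i1}^2(s_i-\acute\sigma_i^2)=0$ within the family $s_i=a^2\tilde u_i^2$. Step 3 has an equation for each pair of regressors and an unknown for each observation. It is a linear program, solved once. The device resembles survey calibration \citep{DS} and the projection of an indefinite covariance estimate in the maximum norm \citep{DZ}.

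\textbf{Comment 2.} \citet[Comment 3]{Li} suggests an adjustment matrix for a fixed number of regressors. It involves the inverse of an $N\times N$ covariance estimate, which is singular once $N>n-q$.

\textbf{Comment 3.} We also use the \emph{wild cluster bootstrap} of \cite{CGM}. For a partition $\cG$ it sets $u_i^*=\omega_g^*\tilde u_i$ for $i\in g$, with one standard normal weight per cluster and no adjustment, and again $S_j^*=v_j'u^*/\sqrt n$.

\section{Asymptotic Theory}\label{sec:theory}

The conditions below depend on a constant $K>1$ and are discussed in Appendix \ref{app:ass}.

\begin{assumption}\label{a1}
Given $X$, the $u_i$ are independent with mean zero, variances $\sigma_i^2\ge1/K$ and $E[u_i^4\mid X]\le K$. Also, $n^{-1}\sum_i\mu_i^4\le K$.
\end{assumption}

\begin{assumption}\label{a2}
For every $j$ and every unit vector $a$, $E(a'v_j)^4\le K$ and $\Pr(|v_j|^2<n/K)\le K/n$.
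\end{assumption}

The last condition is used only for rates.

\begin{assumption}\label{a3}
$E[\exp(u_i^2/K)\mid X]\le2$ and $E\exp((a'v_j)^2/K)\le2$ for all $i$, $j$ and unit vectors $a$. For $j\ne k$, the smallest eigenvalue of $n^{-1}(v_j,v_k)'(v_j,v_k)$ is below $1/K$ with probability at most $K/n$.
\end{assumption}

Let $R_n(K)$ be the supremum of $\max_{j,k}ED_{jk}$ over the models that satisfy Assumptions \ref{a1}--\ref{a2}, and $R_n^\circ(K)$ the supremum over those that satisfy Assumptions \ref{a1}--\ref{a3}. A bootstrap is \emph{consistent} if $R_n(K)\to0$ for every $K$.

\begin{theorem}\label{t1}
A consistent bootstrap exists if and only if $\min\{\tau_n,\delta_n\}\to0$.
\end{theorem}

Theorem \ref{t1} follows from the next two results, which also hold along subsequences.

\begin{theorem}\label{t2}
\textup{(i)} If $\tau(\cG_n)\to0$, the wild cluster bootstrap based on $\cG_n$ is consistent for every $N$.

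\textup{(ii)} The calibrated wild bootstrap is consistent if $\delta_n\to0$, and it satisfies $R^\circ_n(K)\le C_K\delta_n$.

\textup{(iii)} Let $X$ be nonrandom, with $v_{ij}^2\le KM_{ii}$ and $|v_j|^2\ge n/K$ for all $i,j$. Suppose that Assumption \ref{a1} holds, $E\exp(u_i^2/K)\le2$ and $\log^7(nN)=o(n)$. Then the calibrated wild bootstrap satisfies $\sup_A|P^*(S^*\in A)-\Pr(S\in A)|=o_p(1)$, where $A$ ranges over all rectangles in $\RR^N$.
\end{theorem}

The lower bound holds in a small family of models and for a weak criterion. Call the errors \emph{nearly normal} if they are independent, have mean zero, and have densities between $\phi/2$ and $3\phi/2$, where $\phi$ is the standard normal density. Let $\mathcal H_n(K)$ consist of the models in which
\begin{itemize}
\item the errors are nearly normal and independent of $X$, and $n^{-1}\sum_i\mu_i^4\le K$;
\item $X$ is Gaussian with $N(0,I)$ columns, which are independent except that one designated pair $(j,k)$ has a symmetric cross-covariance $E[x_jx_k']$ of operator norm at most $1/2$.
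\end{itemize}
With $\sgn0=-1$, define the error in the probability that two estimates agree in sign through
\begin{equation*}
R_n^\pm(K)=\sup_{\mathcal H_n(K)}E\big|E^*[\sgn S_j^*\sgn S_k^*]-E[\sgn S_j\sgn S_k\mid X]\big| .
\end{equation*}
For large $K$ these models satisfy Assumptions \ref{a1}--\ref{a3}, the probability bounds following from Chebyshev's inequality. Hence $R_n^\pm(K)\le8R_n^\circ(K)\le8R_n(K)$.

\begin{theorem}\label{t3}
Suppose that $\liminf_n\tau_n>0$ and $N\ge n^{1+\varepsilon}$ for some $\varepsilon>0$. Then there are $K<\infty$ and $c>0$ such that, for all large $n$, every bootstrap has $R_n^\pm(K)\ge c\,\delta_n$.
\end{theorem}

In these designs, therefore, the minimax value of $R_n^\circ(K)$ is of exact order $\delta_n$ for every large $K$, and the calibrated wild bootstrap attains it.

Theorem \ref{t3} also constrains what can be done with one or two regressors. Call a bootstrap \emph{separate} if $S_j^*=F_n(x_j,y,W,\omega^*)$ for a measurable function $F_n$ and auxiliary randomness $\omega^*$ shared by all $j$. The residual, wild, pairs and weighted bootstraps are separate, and so is subsampling. So is the procedure of \cite{Li} when it is applied to each regressor with the same weights.

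\begin{corollary}\label{c1}
\textup{(i)} If $\liminf_n\tau_n>0$, there is a $K$ such that every separate bootstrap has $\liminf_nR_n^\pm(K)>0$ when $N=2$.

\textup{(ii)} Consider bootstraps of the form $S_j^*=v_j'u^*/\sqrt n$, where $u^*$ is drawn given $(y,W)$ alone. There is one for which $ED_{11}\to0$ uniformly under Assumptions \ref{a1}--\ref{a2}, for every $K$, if and only if $\tau_n\to0$.
\end{corollary}

Signs are unaffected by positive adjustment factors and standard errors, so part (i) applies equally to the joint distribution of two $t$-ratios. Part (ii) says that the dependence of Li's bootstrap errors on the regressor can be avoided only in designs where the unadjusted wild cluster bootstrap already works.

\section{Examples}\label{sec:ex}

The next result locates three common designs on either side of the boundary.

\begin{proposition}\label{p1}
\textup{(i)} Suppose that the clusters of $\cG_n$ have size $o(n)$ and that all but $o(n)$ of the controls are each supported in one cluster. Then $\tau(\cG_n)\to0$.

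\textup{(ii)} Suppose that $W$ has independent standard normal entries and $q/n\to\kappa\in(0,1)$. Then $\tau_n\ge\frac34\kappa(1-\kappa)$ with probability tending to one.

\textup{(iii)} Suppose that the observations are the edges of a bipartite graph in which every vertex has the same fixed degree $b\ge3$, and that the controls span the vertex dummies. If, for some fixed $h>0$, every set $A$ of at most half of the vertices has at least $h|A|$ outgoing edges, then $\liminf_n\tau_n>0$.
\end{proposition}

Part (i) covers $q=o(n)$, the one-way fixed effect model simulated by \cite{Li}, and short panels with unit effects, unit trends and time effects. By part (ii), any positive proportion of dense controls rules out separate bootstraps. Part (iii) is a worker--firm model with a well-connected mobility network. Leverage does not decide the matter: a panel with two periods has leverage $1/2$ and admits a consistent separate bootstrap, whereas dense controls with leverage near $1/100$ do not.

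\section{Conclusion}

With many covariates and heteroskedasticity, a bootstrap must either exploit a cluster structure in the controls or be fitted to the regressors it will be used for. In the second case it can serve $\exp(o(n))$ regressors and no more, and the calibrated wild bootstrap does so at the optimal rate.

Some questions are not settled here. The constants in Theorem \ref{t3} come from a compactness argument and we report no simulations, so the size of the distortion in practice remains to be measured. The lower bound concerns joint distributions and does not exclude a bootstrap designed for one scalar statistic, such as the $F$-statistic for which \cite{AS} raise the question. It also uses two regressors that are correlated across observations, as a unit's own treatment and its neighbors' treatment are. The boundary may differ if the rows of $X$ are known to be independent.

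{\small
\begin{thebibliography}{99}
\bibitem[Anatolyev and S{\o}lvsten(2023)]{AS} Anatolyev, S. and M. S{\o}lvsten (2023): ``Testing many restrictions under heteroskedasticity,'' \emph{Journal of Econometrics}, 236, 105473.
\bibitem[Bentkus(2005)]{Bentkus} Bentkus, V. (2005): ``A Lyapunov-type bound in $R^d$,'' \emph{Theory of Probability and Its Applications}, 49, 311--323.
\bibitem[Bickel and Freedman(1983)]{BF} Bickel, P. J. and D. A. Freedman (1983): ``Bootstrapping regression models with many parameters,'' in \emph{A Festschrift for Erich L. Lehmann}, 28--48.
\bibitem[Cameron et~al.(2008)]{CGM} Cameron, A. C., J. B. Gelbach, and D. L. Miller (2008): ``Bootstrap-based improvements for inference with clustered errors,'' \emph{Review of Economics and Statistics}, 90, 414--427.
\bibitem[Cattaneo et~al.(2018)]{CJN} Cattaneo, M. D., M. Jansson, and W. K. Newey (2018): ``Inference in linear regression models with many covariates and heteroscedasticity,'' \emph{Journal of the American Statistical Association}, 113, 1350--1361.
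\bibitem[Chen(2026)]{Chen} Chen, Y. (2026): ``Covariance identification from regression residuals,'' arXiv:2610.41722.
\bibitem[Chernozhukov et~al.(2017)]{CCK} Chernozhukov, V., D. Chetverikov, and K. Kato (2017): ``Central limit theorems and bootstrap in high dimensions,'' \emph{Annals of Probability}, 45, 2309--2352.
\bibitem[Chernozhukov et~al.(2022)]{CCKK} Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2022): ``Improved central limit theorem and bootstrap approximations in high dimensions,'' \emph{Annals of Statistics}, 50, 2562--2586.
\bibitem[Datta and Zou(2017)]{DZ} Datta, A. and H. Zou (2017): ``CoCoLasso for high-dimensional error-in-variables regression,'' \emph{Annals of Statistics}, 45, 2400--2426.
\bibitem[Deville and S\"arndal(1992)]{DS} Deville, J.-C. and C.-E. S\"arndal (1992): ``Calibration estimators in survey sampling,'' \emph{Journal of the American Statistical Association}, 87, 376--382.
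\bibitem[Dezeure et~al.(2017)]{DBZ} Dezeure, R., P. B\"uhlmann, and C.-H. Zhang (2017): ``High-dimensional simultaneous inference with the bootstrap,'' \emph{TEST}, 26, 685--719.
\bibitem[El Karoui and Purdom(2018)]{EKP} El Karoui, N. and E. Purdom (2018): ``Can we trust the bootstrap in high-dimensions? The case of linear models,'' \emph{Journal of Machine Learning Research}, 19(5), 1--66.
\bibitem[Feige and Schechtman(2002)]{FS} Feige, U. and G. Schechtman (2002): ``On the optimality of the random hyperplane rounding technique for MAX CUT,'' \emph{Random Structures and Algorithms}, 20, 403--440.
\bibitem[Hansen(1996)]{Hansen} Hansen, B. E. (1996): ``Inference when a nuisance parameter is not identified under the null hypothesis,'' \emph{Econometrica}, 64, 413--430.
\bibitem[Jochmans(2022)]{Jochmans} Jochmans, K. (2022): ``Heteroscedasticity-robust inference in linear regression models with many covariates,'' \emph{Journal of the American Statistical Association}, 117, 887--896.
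\bibitem[Kannan et~al.(2004)]{KVV} Kannan, R., S. Vempala, and A. Vetta (2004): ``On clusterings: Good, bad and spectral,'' \emph{Journal of the ACM}, 51, 497--515.
\bibitem[Kline et~al.(2020)]{KSS} Kline, P., R. Saggio, and M. S{\o}lvsten (2020): ``Leave-out estimation of variance components,'' \emph{Econometrica}, 88, 1859--1898.
\bibitem[LaMotte(1973)]{LaMotte} LaMotte, L. R. (1973): ``On non-negative quadratic unbiased estimation of variance components,'' \emph{Journal of the American Statistical Association}, 68, 728--730.
\bibitem[Li(2025)]{Li} Li, W. (2025): ``Wild bootstrap inference for linear regressions with many covariates,'' arXiv:2506.20972.
\bibitem[Liang and Ma(2026)]{LiangMa} Liang, C. and W. Ma (2026): ``Diffusion bootstrap for high-dimensional linear models,'' arXiv:2607.24324.
\bibitem[Mammen(1993)]{Mammen} Mammen, E. (1993): ``Bootstrap and wild bootstrap for high dimensional linear models,'' \emph{Annals of Statistics}, 21, 255--285.
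\bibitem[Romano and Wolf(2005)]{RW} Romano, J. P. and M. Wolf (2005): ``Stepwise multiple testing as formalized data snooping,'' \emph{Econometrica}, 73, 1237--1282.
\bibitem[Rudelson(1999)]{Rudelson} Rudelson, M. (1999): ``Random vectors in the isotropic position,'' \emph{Journal of Functional Analysis}, 164, 60--72.
\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and R. Vershynin (2013): ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electronic Communications in Probability}, 18(82), 1--9.
\bibitem[Schramm(2008)]{Schramm} Schramm, O. (2008): ``Hyperfinite graph limits,'' \emph{Electronic Research Announcements in Mathematical Sciences}, 15, 17--23.
\bibitem[Wu(1986)]{Wu} Wu, C. F. J. (1986): ``Jackknife, bootstrap and other resampling methods in regression analysis,'' \emph{Annals of Statistics}, 14, 1261--1295.
\end{thebibliography}}

\newpage
\appendix
\begin{center}
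{\Large Supplementary Appendix}
\end{center}

Section \ref{app:ass} comments on the assumptions. Sections \ref{app:up} and \ref{app:low} prove Theorems \ref{t2} and \ref{t3}. Section \ref{app:rest} deduces Theorem \ref{t1} and Corollary \ref{c1}, and Section \ref{app:ex} treats the examples.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\iota$ for the imaginary unit, and $G$ for a standard normal variable. Constants $c,C>0$ do not depend on $n$ or $N$ and may change from line to line.

\section{Discussion on Assumptions}\label{app:ass}

Assumption \ref{a1} lets the error distributions depend on all of $X$. A bound on $\mu$ is needed for the leave-out estimates, as in \cite{Jochmans}. The wild cluster bootstrap does not use it. No bound on leverage is imposed.

The moment bound in Assumption \ref{a2} holds if $x_j$ is a linear function of the controls plus $Ae$, where $\|A\|$ is bounded and $e$ has independent centered entries with bounded fourth moments. Since $v_j=Mv_j$, it implies
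\begin{equation}\label{eq:v}
Ev_{ij}^4\le KM_{ii}^2,\qquad E[v_jv_j']\preceq\sqrt K\,M .
\end{equation}
The proof for the wild cluster bootstrap uses both inequalities. The proof for the calibrated bootstrap uses the moment bounds of Assumptions \ref{a2}--\ref{a3} only for the variables $v_{ij}/\sqrt{M_{ii}}$. It therefore also covers fixed regressors for which these ratios are bounded.

In $\mathcal H_n(K)$, each regressor is i.i.d.\ standard normal and independent of the controls and errors, as in the simulations of \cite{Li}. Theorem \ref{t3} applies to every class of models that contains this family.

\section{Proof of Theorem \ref{t2}}\label{app:up}

Given $X$, the vector $S$ has covariances $V_{jk}=n^{-1}\sum_iv_{ij}v_{ik}\sigma_i^2$. For both procedures, $S^*$ is exactly $N(0,V^*)$ given the data, for some matrix $V^*$.

By \eqref{eq:v}, $n^{-2}\sum_iv_{ij}^4E[u_i^4\mid X]=O_p(1/n)$ and $V_{jj}=O_p(1)$. Also $V_{jj}\ge K^{-2}$ with probability tending to one. Bivariate normal distribution functions depend continuously, in the supremum norm, on covariance matrices with positive diagonal. By the theorems of Lyapunov and P\'olya, consistency thus follows if $\max_{j,k}E|V_{jk}^*-V_{jk}|\to0$ uniformly over the models.

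Under Assumption \ref{a3}, the covariance matrix of a given pair has eigenvalues at least $K^{-2}$ outside an event of probability $K/n$. For a standardized sum of independent centered vectors in $\RR^2$, the error of the normal approximation on convex sets is at most a constant times the sum of the third absolute moments \citep{Bentkus}. A nonsingular normal law is locally Lipschitz in its covariance, in total variation. Hence
\begin{equation}\label{eq:BE}
\max_{j,k}ED_{jk}\le C\big(n^{-1/2}+\max_{j,k}E|V^*_{jk}-V_{jk}|\big).
\end{equation}

\emph{Part (i).} Let $I_g$ be the coordinate projection on cluster $g$. Since $\sum_lM_{il}^2=M_{ii}$,
\begin{equation}\label{eq:cut}
\sum_g\tr(I_gPI_gM)=\sum_g\Big(\sum_{i\in g}M_{ii}-\sum_{i,l\in g}M_{il}^2\Big)=\sum_{i\not\sim l}M_{il}^2 .
\end{equation}
Put $U_{gj}=v_j'I_gu$ and $\tilde U_{gj}=v_j'I_gMu$, so that $V_{jk}^*=n^{-1}\sum_g\tilde U_{gj}\tilde U_{gk}$. By \eqref{eq:v} and \eqref{eq:cut},
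\begin{equation*}
\frac1n\sum_gE(\tilde U_{gj}-U_{gj})^2\le\frac{\sqrt K}n\sum_gE[v_j'I_gPI_gv_j]\le K\tau(\cG),\qquad\frac1n\sum_gEU_{gj}^2\le K .
\end{equation*}
Given $X$, the sum $n^{-1}\sum_gU_{gj}U_{gk}$ has independent terms and mean $V_{jk}$. Its conditional variance is at most $3Kn^{-2}\sum_g|I_gv_j|^2|I_gv_k|^2$, which has expectation at most $3K^2n^{-2}\sum_g|g|^2\le3K^2\tau(\cG)$. The Cauchy--Schwarz inequality now gives $E|V_{jk}^*-V_{jk}|\le C\sqrt{\tau(\cG)}$.

\emph{Part (ii).} We may assume $L\ge K$, since otherwise $\delta_n>K^{-8}$ and the bound is trivial. Then $\sigma^2=(\sigma_i^2)_i$ is feasible in Step 3, so $Q(\hat s)\le Q(\sigma^2)$ and
\begin{equation}\label{eq:cal}
|V_{jk}^*-V_{jk}|\le2h_{jk}Q(\sigma^2)+\frac{\sqrt L}n\sum_i|v_{ij}v_{ik}|1\{|v_{ij}v_{ik}|>LM_{ii}\}.
\end{equation}
By \eqref{eq:v}, the last term has mean at most $K/\sqrt L$. Under Assumption \ref{a3} its mean is at most $C\sqrt L\,e^{-L/(2K)}\le C\delta_n$.

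Let $A_{jk}=h_{jk}^{-1}\diag(c_i^{jk}/M_{ii})M$. Then
\begin{equation*}
nQ(\sigma^2)=\max_{j,k}\big|(\mu+u)'A_{jk}u-E[(\mu+u)'A_{jk}u\mid X]\big| ,
\end{equation*}
and the definition of $h_{jk}$ gives $\|A_{jk}\|\le L$, $\|A_{jk}\|_F^2\le n$ and $|A_{jk}'\mu|^2\le\sqrt K\,n$. Suppose first that the errors have conditional sub-Gaussian norms at most $B\ge1$. The Hanson--Wright inequality \citep{RV} states that $u'Au$ is within $CB^2(\|A\|_F\sqrt t+\|A\|t)$ of its mean with probability at least $1-2e^{-t}$. Likewise $|\mu'Au|\le CB|A'\mu|\sqrt t$ with that probability. A union bound over the $N^2$ pairs yields
\begin{equation}\label{eq:Q}
E[Q(\sigma^2)\mid X]\le CB^2(\delta_n+L\delta_n^2)\le CB^2\delta_n .
\end{equation}
Under Assumption \ref{a3}, $B\le C$ and $Eh_{jk}\le C$. So \eqref{eq:BE}, \eqref{eq:cal} and \eqref{eq:Q} give $R_n^\circ(K)\le C\delta_n$.

Without Assumption \ref{a3}, let $\bar u_i$ be $u_i1\{|u_i|\le B\}$ minus its conditional mean, so that $E[(u_i-\bar u_i)^2\mid X]\le K/B^2$. Replacing $u$ by $\bar u$ changes every $(\mu+u)'A_{jk}u$ by at most $L|u-\bar u|(|\mu|+|u|+|\bar u|)$, which has conditional mean at most $CnL/B$. Thus $E[Q(\sigma^2)\mid X]\le C(L/B+B^2\delta_n)$. Taking $B=\delta_n^{-1/3}$ and using $h_{jk}\le2L$ in \eqref{eq:cal}, we obtain $E|V_{jk}^*-V_{jk}|\le C(\delta_n^{1/12}+\delta_n^{1/16})$.

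\emph{Part (iii).} For large $n$ nothing is truncated in Step 2, and $h_{jk}\le1+K$. By \eqref{eq:cal} and \eqref{eq:Q}, $\max_{j,k}|V_{jk}^*-V_{jk}|=O_p(\delta_n)$. The variances $V_{jj}$ are bounded below and the $v_{ij}u_i$ are uniformly sub-exponential. Under these conditions the law of $S$ is within $C(\log^7(nN)/n)^{1/6}$ of $N(0,V)$ on rectangles \citep[Proposition 2.1]{CCK}. The Gaussian comparison inequality of \cite{CCKK} bounds the distance on rectangles between $N(0,V)$ and $N(0,V^*)$ by $C(\max_{j,k}|V^*_{jk}-V_{jk}|)^{1/2}\log N$. Both bounds tend to zero. $\blacksquare$

\section{Proof of Theorem \ref{t3}}\label{app:low}

Suppose that the theorem is false. Then, along a subsequence, there are $K_n\to\infty$ and bootstraps with $R_n^\pm(K_n)=o(\delta_n)$. As $n^{-1/2}=o(\delta_n)$, we can choose $\lambda=\lambda_n>0$ with
\begin{equation}\label{eq:lam}
R_n^\pm(K_n)+n^{-1/2}=o(\lambda),\qquad\lambda=o(\delta_n).
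\end{equation}
In particular, $\lambda\to0$ and $n\lambda^2=o(\log N)$.

We first extract a vector of artificial residuals from the bootstrap. We then find a large, well-connected set of observations, and show that on this set the artificial residuals are the actual ones times a nearly constant multiplier. This will contradict the accuracy of the bootstrap for independent regressors.

\subsection{Artificial residuals}

Let $E_0$ denote expectation, including over the bootstrap draw, when the columns of $X$ are independent $N(0,I)$ vectors, independent of $y$. Put $d=n-q$, $\xi_j=\sgn S_j^*$, and
\begin{equation*}
u^\circ=(\pi d/2)^{1/2}\,\bar x,\qquad\bar x=\frac1N\sum_j\xi_jx_j .
\end{equation*}
Once $X$ is integrated out, $u^\circ$ is generated from $y$ by a kernel that depends neither on $\mu$ nor on the error distributions. Let $\Omega=M\diag(\sigma_i^2)M$.

\begin{lemma}\label{l1}
We have $E_0[|u^\circ|^2\mid y]\le Cn$. Moreover, uniformly over nearly normal errors, means with $n^{-1}\sum_i\mu_i^4\le K_n$, matrices with $\|\Gamma\|\le1$, and measurable maps with $|a(y)|\le1$,
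\begin{align}
E_0[{u^\circ}'\Gamma u^\circ]&=d\,\tr(\Gamma\Omega)/\tr\Omega+o(n),\label{eq:quad}\\
E_0[(a(y)'u^\circ)^2]&=o(n).\label{eq:diffuse}
\end{align}
\end{lemma}

\begin{proof}
Since $N\ge n$, the variable $\|X\|^2/N$ has bounded moments. The first claim follows from $|\bar x|^2\le\|X\|^2/N$.

We may take $\Gamma$ symmetric. Let $\varrho=\tr(\Gamma\Omega)/\tr\Omega\in[-1,1]$ and $\Xi=E^*[\xi\xi']$. Consider the model in which the pair $(j,k)$ has cross-covariance $\lambda\Gamma$. Given $X$, the covariance matrix of $(S_j,S_k)$ is $n^{-1}(x_j,x_k)'\Omega(x_j,x_k)$. Its entries have variance $O(1/n)$, and its mean has diagonal entries $\tr\Omega/n\ge c$ and correlation $\lambda\varrho$. For a normal pair with this correlation, the product of the signs has mean $(2/\pi)\arcsin(\lambda\varrho)$. The Berry--Esseen bound of Section \ref{app:up} and \eqref{eq:lam} therefore give, uniformly in $j\ne k$,
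\begin{equation}\label{eq:sign}
E\big|\Xi_{jk}-(2/\pi)\lambda\varrho\big|=o(\lambda).
\end{equation}
The case $\Gamma=0$ shows that $E_0|\Xi_{jk}|=o(\lambda)$, and hence $E_0\|\Xi\|_F^2/N^2\to0$. Now \eqref{eq:diffuse} follows from $E^*(a'\bar x)^2\le(\|X\|^2/N)(\|\Xi\|_F/N)$.

To prove \eqref{eq:quad}, we sample a Gaussian noise kernel at random points, an idea in the spirit of \cite{FS}. Let $\Lambda(x,\tilde x)$ be the density of the correlated pair relative to an independent pair, and write
\begin{equation*}
\Lambda(x,\tilde x)=1+\lambda x'\Gamma\tilde x+\Lambda_2(x,\tilde x).
\end{equation*}
By Mehler's formula in an eigenbasis of $\Gamma$, the kernel $\Lambda_2$ collects the Hermite terms of degree at least two. It thus defines an operator of norm at most $\lambda^2$ on $L^2(N(0,I))$. If $t_1,\dots,t_n$ are the eigenvalues of $\lambda\Gamma$, Gaussian integration gives, for fixed $p\ge2$ and large $n$,
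\begin{equation*}
E_0\Lambda^p=\prod_i(1-t_i^2)^{-(p-1)/2}\big(1-(p-1)^2t_i^2\big)^{-1/2}\le e^{C_pn\lambda^2}=N^{o(1)} .
\end{equation*}
The $L^p$ norm of $\lambda x'\Gamma\tilde x$ is $O(\lambda\sqrt n)$, so $E_0|\Lambda_2|^p\le N^{o(1)}$ too.

Let $T$ be the $N\times N$ matrix with off-diagonal entries $\Lambda_2(x_j,x_k)$ and zero diagonal. For a uniformly random set $J$ of indices, $T$ is four times the average of $I_JTI_{J^c}$. Hence $E_0\|T\|\le4E\|\tilde T\|$, where $\tilde T_{jk}=\Lambda_2(x_j,\tilde x_k)$ and $(\tilde x_k)$ is an independent copy of $(x_k)$. For i.i.d.\ elements $Y_1,\dots,Y_N$ of a Hilbert space, the inequality of \cite{Rudelson}, applied after symmetrization in their span, states that
\begin{equation*}
\Big(E\Big\|\frac1N\sum_kY_k\otimes Y_k\Big\|\Big)^{1/2}\le\|E\,Y_1\otimes Y_1\|^{1/2}+C\Big(\frac{\log N}N\,E\max_k|Y_k|^2\Big)^{1/2}.
\end{equation*}
Apply it first, given $(x_j)$, to the columns of $\tilde T/\sqrt N$. Their second moment matrix has the same norm as $N^{-1}\sum_j\Lambda_2(x_j,\cdot)\otimes\Lambda_2(x_j,\cdot)$. Apply it again to the functions $\Lambda_2(x_j,\cdot)$. Both times $E\max_k|Y_k|^2\le(NE_0|\Lambda_2|^{2p})^{1/p}$ for every $p$, so this term is at most $N^{o(1)}$. Because $N\ge n^{1+\varepsilon}$, we conclude that
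\begin{equation*}
E_0\|T\|/N\le4\lambda^2+N^{-1/2+o(1)}=o(\lambda).
\end{equation*}

Finally, \eqref{eq:sign} and a change of measure give $E_0[\Lambda(x_j,x_k)\xi_j\xi_k]=(2/\pi)\lambda\varrho+o(\lambda)$. Averaging over $j\ne k$,
\begin{equation*}
\frac2\pi\lambda\varrho+o(\lambda)=\frac1{N^2}\sum_{j\ne k}E_0\Xi_{jk}+\lambda E_0[\bar x'\Gamma\bar x]-\frac{\lambda\tr\Gamma}N+\frac{E_0[\xi'T\xi]}{N^2}.
\end{equation*}
All terms on the right except the second are $o(\lambda)$. This proves \eqref{eq:quad}.
\end{proof}

\subsection{A well-connected set of observations}

The next lemma is a standard decomposition argument; compare \cite{KVV}.

\begin{lemma}\label{l2}
For all large $n$ there is a set $\cE$ of at least $cn$ observations such that $\sum_{l\in\cE\setminus\{i\}}M_{il}^2\ge c$ for every $i\in\cE$ and, for every $f\in\RR^\cE$ with average $\bar f$,
\begin{equation}\label{eq:poin}
\sum_{i\in\cE}(f_i-\bar f)^2\le C\sum_{i,l\in\cE}M_{il}^2(f_i-f_l)^2 .
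\end{equation}
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ with $\tau_n>2\epsilon$ for large $n$, and put $h=\epsilon/(2+2\log_2(1/\epsilon))$. Start with the whole sample as one cluster. Split a cluster $g$ with $|g|>\epsilon n$ whenever it has a subset $A$ with $|A|\le|g|/2$ and $\sum_{i\in A,l\in g\setminus A}M_{il}^2<h|A|$. An observation can belong to such an $A$ at most $1+\log_2(1/\epsilon)$ times. The final partition therefore has $\sum_{i\not\sim l}M_{il}^2\le\epsilon n$, and so it contains a cluster $\cE$ larger than $\epsilon n$, which cannot be split. Singletons $A$ give the first claim.

For $f\ge0$ supported on at most half of $\cE$, integration over the level sets of $f^2$ and the Cauchy--Schwarz inequality give
\begin{equation*}
h\sum_if_i^2\le\sum_{i<l}M_{il}^2|f_i^2-f_l^2|\le\Big(2\sum_if_i^2\Big)^{1/2}\Big(\sum_{i<l}M_{il}^2(f_i-f_l)^2\Big)^{1/2}.
\end{equation*}
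Applied to the positive and negative parts of a general $f$ minus its median, this yields \eqref{eq:poin}, which is Cheeger's inequality.
\end{proof}

\subsection{Moment identities}

Choose $\kappa_n\to\infty$ with $\kappa_n^4=o(K_n)$. Let $\EE$ denote expectation when $u\sim N(0,I)$ and $\mu\sim N(0,\kappa_n^2P)$ are independent and $u^\circ$ is generated from $y=\mu+u$ as above. We have $n^{-1}\sum_i\mu_i^4\le K_n$ with probability tending to one. By the first claim of Lemma \ref{l1}, \eqref{eq:quad} and \eqref{eq:diffuse} remain true after averaging over $\mu$.

Put $\vartheta=\kappa_n^2/(1+\kappa_n^2)$ and $r=(I-\vartheta P)y$. Then
\begin{equation*}
u\mid y\sim N(r,\vartheta P),\qquad r\sim N(0,I-\vartheta P),\qquad\EE|r-Mu|^2=(1-\vartheta)q=o(n).
\end{equation*}
From now on $i$ and $l$ range over $\cE$. Let $m_i^2=1-\vartheta P_{ii}$, so that $c\le M_{ii}\le m_i^2\le1$, and define
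\begin{equation*}
Z_i=r_i/m_i,\qquad Z_i^\circ=u_i^\circ/m_i,\qquad\Delta=Z^\circ{Z^\circ}'-ZZ' .
\end{equation*}
The $Z_i$ are standard normal, with correlations $\rho_{il}=\vartheta M_{il}/(m_im_l)$ for $i\ne l$. Their correlation matrix has bounded norm, and
\begin{equation}\label{eq:deg}
c\le\sum_{l\ne i}\rho_{il}^2\le C,\qquad\rho_{il}^2\ge cM_{il}^2 .
\end{equation}

We now represent the normal law as a mixture of nearly normal laws. Let $f_i,g_i$ be real functions bounded by a constant $B$, with $E[Gf_i(G)]=E[Gg_i(G)]=0$. Let $\bar f_i=f_i-Ef_i(G)$ and $\bar g_i=g_i-Eg_i(G)$. Given all other variables, draw pairs of signs $(\theta_i,\tilde\theta_i)$ independently over $i$, with probabilities
\begin{equation*}
\frac14\Big(1+\frac{\theta_i\bar f_i(u_i)+\tilde\theta_i\bar g_i(u_i)}{8B}\Big).
\end{equation*}
Given the signs, the errors are nearly normal and independent of $\mu$. So \eqref{eq:quad} applies conditionally to any matrix $\Gamma$ of bounded norm that is a function of the signs. The conditional $\tr\Omega$ is a sum of independent bounded terms with mean $d$, so $\EE|\tr\Omega-d|=O(\sqrt n)$. The conditional $\tr(\Gamma\Omega)$ is the conditional mean of $u'M\Gamma Mu$. It follows that
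\begin{equation}\label{eq:mix}
\EE[{u^\circ}'\Gamma u^\circ-r'\Gamma r]=o(n).
\end{equation}
The bounded variables $\alpha_i=Ef_i(G)+8B\theta_i$ and $\tilde\alpha_i=Eg_i(G)+8B\tilde\theta_i$ have conditional means $f_i(u_i)$ and $g_i(u_i)$. Since $u$ and $u^\circ$ are independent given $y$,
\begin{equation}\label{eq:cond}
\EE[\Delta\,\alpha_i\tilde\alpha_l]=\EE\big[\Delta\,\EE[f_i(u_i)g_l(u_l)\mid y]\big],\qquad i\ne l .
\end{equation}
The identities that follow are bilinear in $(f,g)$, so complex functions may be used.

Let $\psi_\rho(s,t)=\exp\{-(s^2+2\rho st+t^2)/2\}$ and $e_{i,s}(w)=\exp\{\iota sw/m_i+s^2/(2m_i^2)\}$. The conditional law of $u$ gives
\begin{equation*}
\EE[e_{i,s}(u_i)e_{l,t}(u_l)\mid y]=F_{il}(s,t):=e^{\iota(sZ_i+tZ_l)}/\psi_{\rho_{il}}(s,t).
\end{equation*}
For any function $F$ of $(s,t)$, write
\begin{equation*}
\mathcal DF(s,t)=F(s,t)-sF(1,t)-tF(s,1)+stF(1,1).
\end{equation*}
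Fix real $s,t$. We make two choices of $f$, $g$ and $\Gamma$.

First, since $E[Ge_{i,s}(G)]=\iota s/m_i$, we may take $f_i=e_{i,s}-se_{i,1}$ and $g_i=e_{i,t}-te_{i,1}$. Let $w$ be continuous on $[-1,1]$. Choose $\Gamma$ so that $r'\Gamma r=\sum_{i\ne l}\rho_{il}^2w(\rho_{il})\alpha_i\tilde\alpha_lZ_iZ_l$, or the same sum with $Z_i^2$ or $Z_l^2$ in place of $Z_iZ_l$. These matrices have bounded absolute row and column sums by \eqref{eq:deg}. Let $\Delta^{(il)}$ be the $2\times2$ submatrix of $\Delta$ indexed by $(i,l)$. Then \eqref{eq:mix} and \eqref{eq:cond} give
\begin{equation}\label{eq:I1}
\frac1n\sum_{i\ne l}\rho_{il}^2w(\rho_{il})\,\EE\big[\Delta^{(il)}\,\mathcal DF_{il}(s,t)\big]\to0 .
\end{equation}

Second, take the even functions $f_i=\operatorname{Re}e_{i,s}$ and $g_i=\operatorname{Re}e_{i,t}$. Then $\EE[f_i(u_i)g_l(u_l)\mid y]$ equals
\begin{equation*}
e^{(s^2+t^2)/2}\{\cosh(st\rho_{il})\cos sZ_i\cos tZ_l-\sinh(st\rho_{il})\sin sZ_i\sin tZ_l\}.
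\end{equation*}
Choose $\Gamma$ so that $r'\Gamma r=\sum_{i\ne l}\alpha_i\tilde\alpha_lZ_iZ_l\,\rho_{il}/\cosh(st\rho_{il})$. Its norm is bounded, because $\rho/\cosh(st\rho)=\rho+O(\rho^2)$. Hence
\begin{equation}\label{eq:I2}
\frac1n\sum_{i\ne l}\rho_{il}\,\EE\big[\Delta_{il}\{\cos sZ_i\cos tZ_l-\tanh(st\rho_{il})\sin sZ_i\sin tZ_l\}\big]\to0 .
\end{equation}

\subsection{Passage to the limit}

For Borel sets $A\subset[-1,1]\times\RR^2$, define the positive semidefinite matrix
\begin{equation*}
\nu_n(A)=\frac1n\sum_{i\ne l}\rho_{il}^2\,\EE\big[(Z_i^\circ,Z_l^\circ)'(Z_i^\circ,Z_l^\circ)\,1\{(\rho_{il},Z_i,Z_l)\in A\}\big].
\end{equation*}
Define $\bar\nu_n$ in the same way with $Z$ in place of $Z^\circ$, and denote the coordinates by $(\rho,z_1,z_2)$. Let $\varpi_n$ put mass $\rho_{il}^2/n$ at $\rho_{il}$ for each $i\neq l$. Its total mass lies in $[c,C]$. If $N_\rho$ is the normal law with characteristic function $\psi_\rho$, then $\bar\nu_n=\varpi_n(d\rho)\bar\nu^\rho(dz)$, where $\bar\nu^\rho(dz)=zz'N_\rho(dz)$.

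Set $t=0$ in \eqref{eq:I1} and add the results for $s$ and $-s$. This gives
\begin{equation}\label{eq:marg}
\int w(\rho)\cos(sz_1)\,d(\nu_n-\bar\nu_n)\to0\quad\text{for every }s,
\end{equation}
and the same holds for $z_2$. The inequality $1\{|z|>2/a\}\le a^{-1}\int_{-a}^a(1-\cos sz)\,ds$ and dominated convergence show that the bounded measures $\tr\nu_n$ are tight. Along a further subsequence, $\nu_n\to\nu$ and $\varpi_n\to\varpi$ weakly, and $\varpi$ has total mass $|\varpi|>0$. Then $\bar\nu_n\to\varpi(d\rho)\bar\nu^\rho(dz)$.

By \eqref{eq:marg} with $s=0$, the $\rho$-marginal of $\tr\nu$ is $2\varpi$. We can therefore write $\nu=\varpi(d\rho)\nu^\rho(dz)$, with finite positive semidefinite matrix measures $\nu^\rho$. Put
\begin{equation*}
H_\rho(s,t)=\psi_\rho(s,t)^{-1}\int e^{\iota(sz_1+tz_2)}\,d(\nu^\rho-\bar\nu^\rho).
\end{equation*}
Pass to the limit in \eqref{eq:I1} for rational $s,t$ and a countable dense set of $w$. By continuity, $\mathcal DH_\rho\equiv0$ for $\varpi$-almost every $\rho$. For such $\rho$,
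\begin{equation}\label{eq:H}
H_\rho(s,t)=s\,h_1(t)+t\,h_2(s),
\end{equation}
with the continuous matrix functions $h_1(t)=H_\rho(1,t)-tH_\rho(1,1)$ and $h_2(s)=H_\rho(s,1)$.

\subsection{Rigidity when $\rho\ne0$}

Positivity eliminates the two unknown functions in \eqref{eq:H}.

\begin{lemma}\label{l3}
Let $(Y_1,Y_2)$ be centered normal, possibly singular, with nonzero covariance and characteristic function $\psi$. Suppose that a finite nonnegative measure $\eta$ on $\RR^2$ has Fourier transform
\begin{equation*}
E\big[Y_1^2e^{\iota(sY_1+tY_2)}\big]+\psi(s,t)\{sh_1(t)+th_2(s)\},
\end{equation*}
where $h_1,h_2$ are continuous scalar functions. Then $sh_1(t)+th_2(s)\equiv0$.
\end{lemma}

\begin{proof}
Rescale so that $Y_1$ has unit variance, and let $c_0\ne0$ be the covariance. Setting $t=0$ shows that the first marginal of $\eta$ has density $(z^2-\iota h_1(0)z)\phi(z)$. It is nonnegative, so $h_1(0)=0$ and the density is $z^2\phi(z)$.

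Fix $t\ne0$ and let $m=-c_0t$. As a function of $s$, $\psi(s,t)$ is proportional to $\phi(s-m)$. Fourier transforms of finite measures are bounded, so $h_2(s)\phi(s-m)$ is bounded in $s$. This holds for every $m\ne0$, so $h_2\phi$ decays faster than any exponential. In particular, $k(m)=\int h_2(s)\phi(s-m)\,ds$ is smooth on $\RR$.

Subtract from $\eta$ the law of $(Y_1,Y_2)$ weighted by $Y_1^2$, multiply by $e^{\iota tz_2}$, and integrate out $z_2$. The resulting complex measure on $\RR$ has a density bounded by $2z^2\phi(z)$, and its Fourier transform is $s\mapsto\psi(s,t)\{sh_1(t)+th_2(s)\}$. By inversion the density is continuously differentiable, so it and its derivative vanish at zero. Consequently
\begin{equation*}
\int(s-m)^p\phi(s-m)\{sh_1(t)+th_2(s)\}\,ds=0,\qquad p=0,1 .
\end{equation*}
These two equations read $mh_1(t)+tk(m)=0$ and $h_1(t)+tk'(m)=0$. Thus $k(m)=mk'(m)$ for all $m\ne0$, and smoothness gives $k(m)=am$ for a constant $a$. Then $h_1(t)=-at$, and $h_2(s)=as$ by uniqueness of Laplace transforms.
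\end{proof}

Fix $\rho\ne0$ for which \eqref{eq:H} holds. For $\theta>0$, let $a=(1,\theta\rho)'$, $Y_1=a'z$ and $Y_2=(1+\theta)z_2$. Under the probability law proportional to $e^{-\theta z_2^2/2}N_\rho(dz)$, the pair $(Y_1,Y_2)$ is centered normal with covariance $\rho(1+\theta)\ne0$. Let $\psi$ be its characteristic function, and let $\phi_\theta$ be the $N(0,\theta)$ density. Since $e^{-\theta z_2^2/2}=Ee^{\iota\sqrt\theta Gz_2}$,
\begin{multline*}
\int e^{\iota(sY_1+tY_2)-\theta z_2^2/2}\,a'd(\nu^\rho-\bar\nu^\rho)a\\
=\int\psi_\rho(s,w)\,\phi_\theta\big(w-\theta\rho s-(1+\theta)t\big)\,a'H_\rho(s,w)a\,dw .
\end{multline*}
Completing the square, the product of the first two factors on the right is $(1+\theta)^{-1/2}\psi(s,t)$ times the $N(t,\theta/(1+\theta))$ density at $w$. By \eqref{eq:H}, the right side is therefore
\begin{equation*}
(1+\theta)^{-1/2}\psi(s,t)\Big\{s\,E\big[a'h_1\big(t+G\sqrt{\theta/(1+\theta)}\big)a\big]+t\,a'h_2(s)a\Big\}.
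\end{equation*}
The expectation is finite and continuous in $t$, because $\|h_1(w)\|\le Ce^{w^2/2+|w|}$.

We have $a'\bar\nu^\rho a=Y_1^2N_\rho$ and $a'\nu^\rho a\ge0$. Lemma \ref{l3} thus applies to the image of $(1+\theta)^{1/2}e^{-\theta z_2^2/2}a'\nu^\rho a$ under $z\mapsto(Y_1,Y_2)$, and it gives $a'(\nu^\rho-\bar\nu^\rho)a=0$. This is a quadratic polynomial in $\theta\rho$ that vanishes for all $\theta>0$. Hence
\begin{equation}\label{eq:rigid}
\nu^\rho=\bar\nu^\rho\quad\text{for $\varpi$-almost every }\rho\ne0 .
\end{equation}

\subsection{Rigidity when $\rho=0$}

Dense controls produce an atom of $\varpi$ at zero, which needs a different argument. Suppose that $\varpi\{0\}>0$, and let $\eta$ be the off-diagonal entry of $\nu^0-\bar\nu^0$. Let $\mathcal F$ be the real linear span of the functions $\cos(s\,\cdot)$, $s\in\RR$, with the norm $\|f\|_*^2=E[G^2f(G)^2]$. For $f,g\in\mathcal F$, put $J(f,g)=\int f'(z_1)g'(z_2)\,d\eta$.

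The function $\tanh(st\rho)/\rho$ extends continuously to $\rho=0$ with value $st$. So \eqref{eq:I2} and \eqref{eq:rigid} imply, for cosines and then by linearity,
\begin{equation*}
\varpi\{0\}J(f,g)=\lim_n\frac1n\sum_{i\ne l}\rho_{il}\,\EE[\Delta_{il}f(Z_i)g(Z_l)] .
\end{equation*}
Since $f^2\in\mathcal F$, \eqref{eq:deg} and \eqref{eq:marg} give $\limsup_nn^{-1}\sum_i\EE[(Z_i^\circ)^2f(Z_i)^2]\le C\|f\|_*^2$. The same bound holds with $Z_i$ in place of $Z_i^\circ$. As the matrix $(\rho_{il})$ has bounded norm, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:J}
|J(f,g)|\le C\|f\|_*\|g\|_* .
\end{equation}

Let $\ell(f)=Ef''(G)=E[(G^2-1)f(G)]$. If $f'(z)=\sum_pa_pe^{\iota s_pz}$, then $\ell(f)=\iota\sum_pa_ps_pe^{-s_p^2/2}$. By \eqref{eq:H} at $\rho=0$, $J(f,g)$ is thus a multiple of $\ell(f)$ plus a multiple of $\ell(g)$. It vanishes when $\ell(f)=\ell(g)=0$.

The functional $\ell$ is unbounded for $\|\cdot\|_*$. Otherwise it would be represented by an even element of $L^2(z^2\phi(z)dz)$. By uniqueness of cosine transforms that element would be $1-z^{-2}$, which does not belong to this space. The kernel of an unbounded functional is dense, so \eqref{eq:J} gives $J\equiv0$.

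Hence $\int\sin(sz_1)\sin(tz_2)\,d\eta=0$ for all $s,t$, and the part of $\eta$ that is odd in each coordinate vanishes. Together with \eqref{eq:rigid}, this shows that, whether or not $\varpi\{0\}>0$,
\begin{equation}\label{eq:odd}
\int p(z_1)p(z_2)\,d\nu_{12}=\iint z_1p(z_1)\,z_2p(z_2)\,N_\rho(dz)\,\varpi(d\rho)
\end{equation}
for every bounded measurable odd function $p$.

\subsection{The contradiction}

Let $\chi:\RR\to[0,1]$ be even, continuous and zero near the origin. Put $p(z)=\chi(z)/z$, and define the implied multipliers $\omega_i=Z_i^\circ p(Z_i)$. By \eqref{eq:marg}, $\nu$ and the limit of $\bar\nu_n$ give the same integral to every bounded even function of $z_1$. From this and \eqref{eq:odd},
\begin{align*}
\frac1n\sum_{i\ne l}\rho_{il}^2\,\EE\omega_i^2&\to|\varpi|\,E\chi(G)^2,\\
\frac1n\sum_{i\ne l}\rho_{il}^2\,\EE[\omega_i\omega_l]&\to\iint\chi(z_1)\chi(z_2)\,N_\rho(dz)\,\varpi(d\rho)\ge|\varpi|\,\{2E\chi(G)-1\}.
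\end{align*}
Linked observations therefore have nearly equal multipliers:
\begin{equation*}
\lim_n\frac1n\sum_{i\ne l}\rho_{il}^2\,\EE(\omega_i-\omega_l)^2\le4|\varpi|\,\{1-E\chi(G)\}.
\end{equation*}
The average $\bar\omega$ over $\cE$ has the form $a(y)'u^\circ$ with $|a(y)|\le C_\chi/\sqrt n$. So $\EE\bar\omega^2\to0$ by \eqref{eq:diffuse}. Applying \eqref{eq:poin} to $(\omega_i)$ and using \eqref{eq:deg}, we obtain
\begin{equation*}
E\chi(G)^2\le C\{1-E\chi(G)\},
\end{equation*}
where $C$ does not depend on $\chi$. Letting $\chi$ increase to one away from the origin gives $1\le0$. $\blacksquare$

\section{Proofs of Theorem \ref{t1} and Corollary \ref{c1}}\label{app:rest}

\emph{Theorem \ref{t1}.} Suppose that $\min\{\tau_n,\delta_n\}\to0$. Use the wild cluster bootstrap with a minimizing partition when $\tau_n\le\delta_n$, and the calibrated wild bootstrap otherwise. This is consistent by Theorem \ref{t2}. If the condition fails, $\tau_n$ and $\delta_n$ are bounded away from zero along a subsequence. There $N\ge e^{cn}$, and Theorem \ref{t3} excludes consistency. $\blacksquare$

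\emph{Corollary \ref{c1}.} A separate bootstrap is defined for every $N$, and the law of $(S_j^*,S_k^*)$ depends only on $(x_j,x_k,y,W)$. Its error $R_n^\pm(K)$ is therefore the same for $N=2$ as for $N=\lceil e^n\rceil$. Part (i) follows from Theorem \ref{t3}.

In part (ii), sufficiency is Theorem \ref{t2}(i). For necessity, suppose that such a scheme is consistent for one regressor, and take any sequence of models in $\mathcal H_n(K)$ with $N=2$. Along subsequences, the conditional covariance matrix of $(S_1,S_2)$ converges in probability to a nonsingular constant matrix $V$. For each unit vector $a\in\RR^2$, the regressor $a_1x_1+a_2x_2$ is Gaussian with covariance between $I/2$ and $3I/2$, so it satisfies Assumption \ref{a2}. Its bootstrap score is $a_1S_1^*+a_2S_2^*$, whose conditional law thus converges to $N(0,a'Va)$ in probability. By the Cram\'er--Wold device, the conditional law of $(S_1^*,S_2^*)$ converges to $N(0,V)$ in probability. Hence $R_n^\pm(K)\to0$ for every $K$. The scheme is separate, so part (i), applied along subsequences, forces $\tau_n\to0$. $\blacksquare$

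\section{Proof of Proposition \ref{p1}}\label{app:ex}

\emph{Part (i).} The residual projection $M_0$ for the nested controls is block diagonal, and $M_0-M$ is a projection of rank $o(n)$. So $\sum_{i\not\sim l}M_{il}^2\le\|M_0-M\|_F^2=o(n)$.

\emph{Part (ii).} Put $a=\kappa(1-\kappa)$. Each $M_{ii}$ has the $\mathrm{Beta}((n-q)/2,q/2)$ law. Given $M_{ii}$, the rest of row $i$ is uniform on the sphere of squared radius $M_{ii}(1-M_{ii})$. Hence $\sum_{l\ne i}M_{il}^2\to a$ and $n\sum_{l\ne i}M_{il}^4\to3a^2$ in $L^1$, and the same holds for the averages over $i$. If the largest cluster has $tn$ members, at most $tn^2$ ordered pairs lie within clusters. By the Cauchy--Schwarz inequality, uniformly over partitions,
\begin{equation*}
\tau(\cG)\ge t+a-a\sqrt{3t}-o_p(1)\ge a-\tfrac34a^2-o_p(1).
\end{equation*}
The claim follows from $a\le1/4$.

\emph{Part (iii).} We may assume that all clusters have size at most $n/2$. Call a vertex \emph{split} if its edges lie in more than one cluster. Let $s$ be the number of split vertices among the $2n/b$ vertices. The vertices whose edges all lie in a given cluster form a set of at most half of the vertices, and every edge leaving that set ends at a split vertex. Thus $h(2n/b-s)\le bs$, so $s\ge cn$.

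Deleting one vertex $f$ leaves the graph connected. Indeed, counting edges on the two sides of a remaining component shows that the number joining it to $f$ is a positive multiple of $b$. In the smaller graph, a nonempty set $A$ of at most half of the vertices has at least $\max\{1,h|A|-b\}\ge h|A|/(b+1)$ outgoing edges. So Cheeger's inequality holds there with a fixed constant.

Let $w_f$ be the dummy of a split vertex $f$, with an edge $ff_1$ in a cluster $g$ and an edge $ff_2$ outside $g$. After a change of sign on one side of the graph, fitted values are differences $\gamma_e-\gamma_{e'}$ along edges $ee'$. Therefore
\begin{equation*}
|MI_gw_f|^2\ge\min_\gamma\Big\{(1-\gamma_f+\gamma_{f_1})^2+(\gamma_f-\gamma_{f_2})^2+\sum_{ee'\not\ni f}(\gamma_e-\gamma_{e'})^2\Big\}\ge c,
\end{equation*}
because the last sum is at least $c(\gamma_{f_1}-\gamma_{f_2})^2$. Finally, $\sum_fw_fw_f'\preceq2bP$, so \eqref{eq:cut} gives
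\begin{equation*}
cs\le\sum_g\sum_f|MI_gw_f|^2\le2b\sum_{i\not\sim l}M_{il}^2 .\qquad\blacksquare
\end{equation*}

\end{document}
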